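\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\bPhi}{\bar{\Phi}}

\begin{document}

\title{On Convexity and Core Size in Transshipment Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical newsvendors who transship leftover stock can always share their
expected profit equally. This note asks which other divisions are stable. The
answer changes at the cut value of the transportation cost, above which optimal
quantities stop converging to the mean demand. For independent and identical
normal demands, the game is convex at every size $n$ if and only if the cost does
not exceed the cut, and the $\ell_1$ radius of its core is of order $\sqrt n$ below
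the cut, of order $\log n$ at the cut, and exponentially small above it. For
independent and identical demands with finite variance and a bounded density that
is continuous and positive at the mean, the core shrinks to the equal allocation
exactly when the optimal quantities do not converge to the mean. For replicas of
a group with common prices and costs and independent normal demands of unequal
variances, the Shapley value is eventually in the core exactly when the cost is
strictly below the cut.
\end{abstract}

\section{Introduction}

Retailers who cover each other's shortages out of their surpluses have to agree
on a division of the gain. A stable division always exists, since transshipment
games have non-empty cores \citep{Slikker2005}, and one can be computed by duality
\citep{Chen2009}. For identical newsvendors with normal demands,
\citet{Hezarkhani2013} give a formula for one point of the core, the equal
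allocation. They also find a \emph{cut value} of the transportation cost: with
independent demands, the optimal quantity of a growing coalition converges to the
mean demand if and only if the cost is at most the cut. In this note we ask what
the rest of the core looks like, and in particular whether a large coalition is
forced to share equally. We show that the same cut value decides this.

The closest earlier results concern games in which stock moves free of charge.
\citet{Ozen2011} identify classes of such games that are convex, among them those
with independent normal demands, and \citet{Chen2019} study population monotonic
allocations. \citet{Montrucchio2007} show that the core is a single point for a
continuum of players under a non-atomicity condition on demand, and that it
shrinks with the number of players for a particular class of demands. With costly
transportation, \citet{Sosic2006} studies the stability of the Shapley value in
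the game played after demands are known. For general large games,
\citet{Wooders1987} place the Shapley value in an approximate core. We know of no
earlier result that determines, for a positive transportation cost, when the game
of expected profits is convex, how large its exact core is, or when that core
contains the Shapley value.

Section 2 sets up the games. Section 3 determines when identical newsvendors with
equicorrelated normal demands play a convex game. They always do up to the cut.
Above the cut, independent newsvendors lose convexity at a size that we locate to
within two players. Section 4 contains the main result. For independent and
identical demands with finite variance and a regular density, exactly one of two
things happens: the optimal quantity converges to the mean, or the core shrinks to
the equal allocation. For normal demands we obtain the order of the size of the
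core in every case. Section 5 allows independent normal demands with unequal
variances, and shows that the cut also decides whether the Shapley value of a
large replicated game is stable.

\section{Transshipment Games and Their Cut Values}

Let $N=\{1,\dots,n\}$ be a set of newsvendors with a common selling price $r$,
purchasing cost $c$ and salvage value $\nu$, where $\nu<c<r$. Newsvendor $i$
chooses a quantity $X_i$ and then observes a demand $D_i$, which has a density,
mean $\mu_i$ and finite standard deviation $\sigma_i$. As is usual with normal
demands, quantities range over all real numbers. Moving a unit between two
members of a coalition costs $t$, where $0<t<r-\nu$. Following
\citet{Hezarkhani2013}, put $g=r-c$, $\tilde g=c-\nu$ and $p=g+\tilde g-t$. For a
vector $x$ we write $x(M)=\sum_{i\in M}x_i$.

A coalition $M$ earns $p$ on each transshipped unit, and it ships the smaller of
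its total surplus and its total shortage. This amount equals
$\sum_{i\in M}(X_i-D_i)^+-(X(M)-D(M))^+$. Hence the value of $M$ is
\begin{equation}
\dot J_M=\max_{X}\Big\{gX(M)-t\sum_{i\in M}\E(X_i-D_i)^+
-p\,\E\big(X(M)-D(M)\big)^+\Big\}. \label{game}
\end{equation}
The \emph{core} consists of the allocations $\alpha\in\mathbb R^N$ with
$\alpha(N)=\dot J_N$ and $\alpha(M)\ge\dot J_M$ for all $M$. It is non-empty
\citep{Slikker2005}. The game is \emph{convex} if each marginal contribution
$\dot J_{M\cup\{i\}}-\dot J_M$ is non-decreasing in the set $M\not\ni i$. Every
ordering of $N$ gives a vector of marginal contributions, and the \emph{Shapley
value} is the average of these vectors. The core of a convex game is their convex
hull \citep{Shapley1971}.

In all our games $q=\Prob(D_i\le\mu_i)$ does not depend on $i$. We define the
\emph{cut value} by
\[
t^*=\min\Big\{\frac{g}{q},\ \frac{\tilde g}{1-q}\Big\}\le g+\tilde g .
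\]
For normal demands $t^*=2\min(g,\tilde g)$, which is the cut of
\citet{Hezarkhani2013}. The following change of variables treats their over-mean
and under-mean games together. If $t^*=\tilde g/(1-q)$, put $\xi_i=D_i-\mu_i$,
$x_i=X_i-\mu_i$ and $\hat g=\tilde g$. Otherwise put $\xi_i=\mu_i-D_i$,
$x_i=\mu_i-X_i$ and $\hat g=g$. In both cases (\ref{game}) becomes
$\dot J_M=g\mu(M)-C_M$, with the \emph{mismatch cost}
\begin{equation}
C_M=\min_x\Big\{\hat g\,x(M)+t\sum_{i\in M}\E(\xi_i-x_i)^+
+p\,\E\big(\xi(M)-x(M)\big)^+\Big\}. \label{cost}
\end{equation}
The position of $t$ relative to the cut is recorded by the sign of
\begin{equation}
\lambda=\hat g-t\,\Prob(\xi_i>0)=(t^*-t)\,\Prob(\xi_i>0). \label{lambda}
\end{equation}
Since $t^*-t\le p$, we always have $\lambda<p$.

\subsection{Games with Identical Agents}

When the demands are exchangeable, the value and the cost of a coalition depend
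only on its size $k$. We denote them by $\dot J_k$ and $C_k$, with
$\dot J_0=C_0=0$. The game is convex if and only if $C_0,C_1,\dots,C_n$ is a
concave sequence. Averaging a core allocation over all permutations shows that the
equal allocation, which pays $\beta_n=\dot J_n/n$ to everyone, is in the core.
Thus $C_k/k$ is non-increasing in $k$. We measure the core by its \emph{radius}
\[
\delta_n=\max\Big\{\sum_{i\in N}|\alpha_i-\beta_n|:\ \alpha\text{ is in the core}\Big\}.
\]
Starting from equal shares, $\delta_n/2$ is the largest total sum that some
newsvendors can pay to the others without making the coalition unstable.

\section{Convexity for Normally Distributed Demands}

In this section the demands are jointly normal. Let $\phi$ and $\Phi$ denote the
standard normal density and distribution function, let $\bPhi=1-\Phi$, and let
$G(y)=\phi(y)-y\bPhi(y)$ be the normal loss function, so that $G'=-\bPhi$. Put
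$a_M=\sum_{i\in M}\sigma_i$, and let $s_M>0$ be the standard deviation of $D(M)$.
For $L>0$ let $y=y(L)$ and $u=u(L)$ be the unique solution of
\begin{equation}
p\,\bPhi(u)=\lambda+t\big(\Phi(y)-\tfrac12\big),\qquad u=Ly. \label{foc}
\end{equation}
This is the optimality condition of \citet{Hezarkhani2013}; see \citet{Fafe2026}
for non-identical demands. The first lemma restates the formula and the limits of
\citet{Hezarkhani2013} for a real parameter $L$, and adds the derivatives that we
need.

\begin{lemma}
\label{LemK}
We have $C_M=K(a_M,s_M)$, where $K$ is smooth, convex and homogeneous of degree
one on $(0,\infty)^2$. With $L=a/s$, its partial derivatives are $K_a=t\phi(y)$
and $K_s=p\phi(u)$. Moreover,
\begin{equation}
u'(L)=wy,\qquad t\phi(y)\,y'(L)=-p\phi(u)\,wy,\qquad\text{where }
w=\frac{t\phi(y)}{t\phi(y)+pL\phi(u)}. \label{deriv}
\end{equation}
If $g=\tilde g$, then $y=u=0$. Otherwise $y$ is positive and strictly decreasing,
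and $u$ is strictly increasing. Their limits as $L\to\infty$ satisfy
\[
y_\infty=0,\ \ p\bPhi(u_\infty)=\lambda\quad\text{if }t<t^*;\qquad
t\bPhi(y_\infty)=\hat g,\ \ u_\infty=\infty\quad\text{if }t\ge t^*.
\]
In particular, $y_\infty>0$ if and only if $t>t^*$.
\end{lemma}

\begin{proof}
Fix $x(M)=Q$ in (\ref{cost}). By Jensen's inequality,
$\sum_i\sigma_iG(x_i/\sigma_i)\ge a_MG(Q/a_M)$, with equality when $x_i$ is
proportional to $\sigma_i$. So we may take
\begin{equation}
K(a,s)=\min_Q\big\{\hat gQ+ta\,G(Q/a)+ps\,G(Q/s)\big\}. \label{K}
\end{equation}
The expression in braces is jointly convex and homogeneous in $(Q,a,s)$, so $K$ is
convex and homogeneous. The first order condition is (\ref{foc}) with $y=Q/a$ and
$u=Q/s$. The implicit function theorem gives smoothness and (\ref{deriv}). The
envelope theorem gives $K_a$ and $K_s$, because $G(y)-yG'(y)=\phi(y)$.

Here $\lambda=\min(g,\tilde g)-t/2\le p/2$, with equality only for $g=\tilde g$.
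This gives the sign of $y$, and (\ref{deriv}) gives the monotonicity. If
$u_\infty<\infty$, then $y_\infty=0$, and (\ref{foc}) yields
$\lambda=p\bPhi(u_\infty)>0$. If $u_\infty=\infty$, then (\ref{foc}) yields
$\lambda=-t(\Phi(y_\infty)-1/2)\le0$, that is, $t\bPhi(y_\infty)=\hat g$.
\end{proof}

Now let the newsvendors be identical, with standard deviation $\sigma$ and a
common correlation $\rho$, where $-1/(n-1)<\rho<1$. We extend the cost to real
sizes $z>0$ with $s(z)>0$ by
\[
C(z)=\sigma K(z,s(z)),\qquad s(z)=\sqrt{(1-\rho)z+\rho z^2}.
\]
Since $K=ta\phi(y)+ps\phi(u)$ by homogeneity, $C(z)\to0=C_0$ as $z\to0$.

\begin{lemma}
\label{LemSign}
The second derivative $C''(z)$ has the sign of $\Lambda(z/s(z))-1$, where
\[
\Lambda(L)=\frac{t\phi(y)\,(u^2-1)}{pL\,\phi(u)}.
\]
\end{lemma}

\begin{proof}
Put $L=z/s(z)$. Direct differentiation gives
\[
L'=\frac{1-Ls'}{s},\qquad 1-Ls'=\frac{(1-\rho)z}{2s^2},\qquad
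s''=-\frac{(1-\rho)^2}{4s^3}.
\]
By Lemma \ref{LemK}, $C'/\sigma=t\phi(y)+p\phi(u)s'$. Differentiating again and
using (\ref{deriv}),
\[
\frac{C''}{\sigma}=p\phi(u)\big[wy^2L'(1-Ls')+s''\big]
=\frac{p\phi(u)(1-\rho)^2}{4s^3}\,(wu^2-1).
\]
Finally, $wu^2-1$ has the sign of $t\phi(y)(u^2-1)-pL\phi(u)$.
\end{proof}

The term $-1$ in $wu^2-1$ is the familiar square-root economy of pooling. The term
$wu^2$ comes from the change of the optimal quantity with the size of the
coalition, and it works in the opposite direction. The next two theorems compare
them.

\begin{theorem}
\label{TheoConvex}
If $t\le t^*$, then the game of $n$ identical newsvendors with normal demands is
convex, for every $n\ge2$ and every common correlation $-1/(n-1)<\rho<1$.
\end{theorem}

\begin{proof}
By Lemma \ref{LemSign} it is enough to show that $\Lambda<1$. If $g=\tilde g$,
then $u=0$ and $\Lambda<0$. Otherwise $y,u>0$, and (\ref{foc}) gives the
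factorization $\Lambda=\Lambda_1(y)\Lambda_2(u)$, where
\begin{equation}
\Lambda_1(y)=\frac{t\,y\phi(y)}{\lambda+t(\Phi(y)-1/2)},\qquad
\Lambda_2(u)=\Big(1-\frac1{u^2}\Big)\frac{u\bPhi(u)}{\phi(u)}. \label{factor}
\end{equation}
Changes of variable in the integrals defining $\Phi$ and $\bPhi$ show that
\begin{equation}
\frac{\Phi(y)-1/2}{y\phi(y)}=\int_0^1e^{y^2(1-v^2)/2}\,dv>1,\qquad
\frac{u\bPhi(u)}{\phi(u)}=\int_0^\infty e^{-v-v^2/(2u^2)}\,dv<1. \label{mills}
\end{equation}
Thus $\Lambda_2<1$. Since $\lambda\ge0$, also $0<\Lambda_1<1$.
\end{proof}

\begin{theorem}
\label{TheoNonconvex}
Let $t>t^*$. Then the equation $\Lambda(L)=1$ has a unique root $L_*>0$. Consider
identical newsvendors with normal demands and common correlation $0\le\rho<1$. If
$\rho L_*^2\ge1$, the game is convex for every $n$. If $\rho L_*^2<1$, it is
convex for $n\le z_*$ and is not convex for $n\ge z_*+2$, where
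\[
z_*=\frac{(1-\rho)L_*^2}{1-\rho L_*^2}.
\]
\end{theorem}

\begin{proof}
Since $t^*<t<g+\tilde g$, we have $g\ne\tilde g$, and (\ref{factor}) applies with
$\lambda<0$. Write
\[
\frac1{\Lambda_1(y)}=\frac{\Phi(y)-1/2}{y\phi(y)}
\Big(1-\frac{|\lambda|}{t(\Phi(y)-1/2)}\Big).
\]
For $y>y_\infty$ both factors are positive and strictly increasing, the first by
(\ref{mills}), and the second vanishes at $y_\infty>0$. Hence $\Lambda_1(y(L))$
increases strictly to infinity with $L$. By (\ref{mills}), $\Lambda_2(u)\le0$ for
$u\le1$, and $\Lambda_2$ increases to $1$ on $u>1$. So $\Lambda$ is strictly
increasing from any point at which it is positive, and it tends to infinity.

As $L\to0$, either $y$ stays bounded, and then $u\to0$ and $\Lambda_2<0$, or
$y\to\infty$, and then $\Lambda_1\to0$. In both cases $\Lambda<1$ for small $L$.
Therefore $\Lambda-1$ vanishes at one point $L_*$, where it passes from negative
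to positive.

The ratio $z/s(z)$ increases strictly from $0$ to $\rho^{-1/2}\in(1,\infty]$. If
$\rho L_*^2\ge1$ it stays below $L_*$, and $C$ is concave. Otherwise it equals
$L_*$ at $z_*$. Then $C$ is concave on $[0,z_*]$ and strictly convex on
$[z_*,\infty)$, so $C_n-2C_{n-1}+C_{n-2}>0$ when $n-2\ge z_*$.
\end{proof}

In particular, \emph{with independent and identical normal demands the game is
convex at every size if and only if $t/2\le\min(g,\tilde g)$}. Three players can
be enough for a failure. For $r=10$, $c=1$, $\nu=0$, $t=9$, $\sigma=1$ and
$\rho=0$, solving (\ref{foc}) numerically shows that the first three members add
about $1.755$, $1.677$ and $1.692$ to the mismatch cost.

We close this section with estimates for large coalitions. Let
\[
V(a,s)=K(a,s)-t\phi(y_\infty)\,a .
\]
Its partial derivatives $V_a=t(\phi(y)-\phi(y_\infty))$ and $V_s=p\phi(u)>0$ are
continuous functions of $L=a/s$, and $V=aV_a+sV_s$.

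\begin{lemma}
\label{LemV}
As $L\to\infty$,
\[
\begin{array}{lll}
V_a=O(L^{-2}), & V_s=p\phi(u_\infty)+O(L^{-1}) & \text{if }t<t^*,\\[2pt]
V_a\sim-t\phi(0)L^{-2}\log L,\quad & V_s\sim2t\phi(0)L^{-1}\log L\quad
& \text{if }t=t^*,\\[2pt]
V_a\sim-pL^{-1}\phi(Ly_\infty), & V_s\sim p\phi(Ly_\infty) & \text{if }t>t^*.
\end{array}
\]
\end{lemma}

\begin{proof}
If $t<t^*$, then $0\le y\le u_\infty/L$, so $V_a=O(y^2)=O(L^{-2})$. By
(\ref{foc}), $\bPhi(u)-\bPhi(u_\infty)=O(y)$, and
$0\le\phi(u)-\phi(u_\infty)\le u_\infty(\bPhi(u)-\bPhi(u_\infty))$.

In the other cases $u\to\infty$, so $\phi(u)\sim u\bPhi(u)$, and (\ref{foc}) reads
$p\bPhi(u)=t(\Phi(y)-\Phi(y_\infty))$. If $t=t^*$, this gives
$p\phi(u)\sim t\phi(0)uy=t\phi(0)u^2/L$. Taking logarithms, $u^2\sim2\log L$. Also
$V_a\sim-t\phi(0)y^2/2=-t\phi(0)u^2/(2L^2)$.

If $t>t^*$, it gives $y-y_\infty=O(\bPhi(Ly_\infty))$. Hence
$u^2-L^2y_\infty^2\to0$ and $\phi(u)\sim\phi(Ly_\infty)$. Finally,
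$V_a\sim-y_\infty t(\Phi(y)-\Phi(y_\infty))=-y_\infty p\bPhi(u)\sim-p\phi(u)/L$.
\end{proof}

\section{Size of the Core}

We now drop normality. We call the demands \emph{regular} if they are independent
and identically distributed, with mean $\mu$, finite variance $\sigma^2$, and a
bounded density that is continuous and positive at $\mu$. They are regular
throughout this section. Let $f$ be the density of $\xi_1$, let
$S_n=\xi_1+\dots+\xi_n$, and put
\[
\ell(x)=\hat gx+t\,\E(\xi_1-x)^+,\qquad G_n(Q)=\E(S_n-Q)^+ .
\]
The function $\ell$ is convex, $\ell'(x)=\hat g-t\,\Prob(\xi_1>x)$, and
$\ell'(0)=\lambda$. The objective in (\ref{cost}) is convex and symmetric, so all
members may use a common optimal quantity $X_n$, and
\[
C_n=\min_x\{n\ell(x)+pG_n(nx)\}.
\]
With $x^-=\max(-x,0)$ we have $nx^-\le G_n(nx)\le nx^-+\sigma\sqrt n$. Define
\[
\bar C=\min_x\{\ell(x)+px^-\},\qquad e_n=C_n-n\bar C .
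\]
Then $0\le e_n\le p\sigma\sqrt n$, and $e_n/n$ is non-increasing. We call $e_n$
the \emph{excess cost}: it is what $n$ newsvendors lose in total by not belonging
to an infinite coalition. For $t<t^*$ we define $u_\infty$ by
$p\bPhi(u_\infty)=\lambda$, as in Lemma \ref{LemK}.

The first statement of the next lemma extends the limit theorem of
\citet{Hezarkhani2013} to regular demands; \citet{Huang2010} study related limits
for decentralized ordering.

\begin{lemma}
\label{LemExcess}
We have $X_n\to\mu$ if and only if $t\le t^*$. If $t<t^*$, then
$e_n\sim p\sigma\phi(u_\infty)\sqrt n$. If $t=t^*$, then $e_n\to\infty$. If
$t>t^*$, then $e_n>0$ for all $n\ge1$ and $e_n\to0$.
\end{lemma}

\begin{proof}
The functions $\ell(x)+pG_n(nx)/n$ converge uniformly to $\ell(x)+px^-$. This
limit is convex and tends to infinity in both directions, so their minimizers
approach its set of minimizers. Its left derivative at $0$ is $\lambda-p<0$, and
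its right derivative is $\lambda$. If $\lambda\ge0$, then $0$ is its only
minimizer, because $f$ is positive near $0$. If $\lambda<0$, every minimizer $x$
satisfies $x>0$ and $\Prob(\xi_1>x)=\hat g/t$. This proves the first statement.

Let $t>t^*$. For every such minimizer $x$ we have $G_n(nx)>0=nx^-$, which rules
out $e_n=0$. Fixing one of them,
\[
e_n\le p\,G_n(nx)\le\frac px\,\E\Big[\frac{S_n^2}{n}\,;\ \frac{S_n^2}{n}>nx^2\Big].
\]
The variables $S_n^2/n$ converge in distribution and have the same mean as their
limit. They are therefore uniformly integrable, and $e_n\to0$.

Let $t\le t^*$, so that $\bar C=\ell(0)$. Put $\psi(x)=\ell(x)-\ell(0)-\lambda x$.
This function is non-negative and convex, $\psi'$ is Lipschitz with $\psi''=tf$
almost everywhere, and $\psi(x)\sim tf(0)x^2/2$ as $x\to0$. We have
\begin{equation}
e_n=\min_Q\{\lambda Q+n\psi(Q/n)+pG_n(Q)\}. \label{excess}
\end{equation}
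By the central limit theorem and uniform integrability,
$G_n(v\sigma\sqrt n)\sim\sigma\sqrt n\,G(v)$ for each fixed $v$.

Suppose that $\lambda>0$. Substitute $Q=v\sigma\sqrt n$ in (\ref{excess}) and
divide by $\sigma\sqrt n$. We obtain convex functions of $v$ that converge
pointwise to $\lambda v+pG(v)$. This limit has the unique minimizer $u_\infty$ and
the minimum $p\phi(u_\infty)$. By convexity the minima and the minimizers converge.
Hence $e_n\sim p\sigma\phi(u_\infty)\sqrt n$, and any minimizers $Q_n$ in
(\ref{excess}) satisfy
\begin{equation}
Q_n/(\sigma\sqrt n)\to u_\infty. \label{Qn}
\end{equation}

Suppose that $\lambda=0$, and fix $v>0$. For $Q\le v\sigma\sqrt n$ the objective in
(\ref{excess}) is at least $pG_n(v\sigma\sqrt n)$, which tends to infinity. For
larger $Q$ it is at least $n\psi(v\sigma/\sqrt n)$, which tends to
$tf(0)v^2\sigma^2/2$. As $v$ is arbitrary, $e_n\to\infty$.
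\end{proof}

Theorem \ref{TheoConvex} does not hold for all regular demands. If $g=\tilde g$
and $\xi_1$ is symmetric, then $t<t^*$, the choice $x=0$ is optimal, and
$e_n=p\,\E|S_n|/2$. For $\xi_1=\pm1$ the first three values of $\E|S_n|$ are
$1,1,3/2$, and this failure of concavity survives the addition of a small normal
noise. However, below the cut such failures are confined to finitely many sizes.

\begin{theorem}
\label{TheoEventual}
Let the demands be regular. If $t<t^*$, then the marginal contribution
$\dot J_n-\dot J_{n-1}$ is strictly increasing from some $n$ on. If $t>t^*$, then
no game of sufficiently large size is convex.
\end{theorem}

\begin{proof}
Let $t>t^*$. If arbitrarily large games were convex, the whole sequence $e_n$
would be concave. Being non-negative, it would be non-decreasing. This contradicts
$e_1>0$ and $e_n\to0$.

Let $t<t^*$, and choose the unit of product so that $\sigma=1$. Let $Q=Q_n$ be a
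minimizer in (\ref{excess}) and put $\eta=Q/(2n)$. By (\ref{Qn}),
$\eta\sqrt n\to u_\infty/2$. Use $Q\pm\eta$ as trial values for the sizes $n\pm1$.
The terms containing $\lambda$ cancel, and
\[
e_{n+1}-2e_n+e_{n-1}\le A_n+pB_n,
\]
where $B_n=G_{n+1}(Q+\eta)-2G_n(Q)+G_{n-1}(Q-\eta)$, and $A_n$ is the second
difference over $v=-1,0,1$ of the function
\[
v\mapsto(n+v)\,\psi(x_v),\qquad x_v=\frac{Q+v\eta}{n+v}.
\]
On $[-1,1]$ this function has a Lipschitz derivative, and its second derivative is
$\psi''(x_v)(\eta-x_v)^2/(n+v)$ almost everywhere. As $f$ is bounded and
$\eta,x_v=O(n^{-1/2})$, we get $A_n=O(n^{-2})$.

For $B_n$ we use $W^+=(W+|W|)/2$ and the classical identity
\[
\E|W|=\frac1\pi\int_{-\infty}^{\infty}
\frac{1-\mathrm{Re}\,\E e^{i\theta W}}{\theta^2}\,d\theta .
\]
The linear terms cancel again. If $\chi$ is the characteristic function of
$\xi_1$, then
\begin{equation}
B_n=-\frac1{2\pi}\,\mathrm{Re}\int_{-\infty}^{\infty}
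e^{-i\theta(Q-\eta)}\chi(\theta)^{n-1}
\frac{\big(\chi(\theta)e^{-i\theta\eta}-1\big)^2}{\theta^2}\,d\theta. \label{fourier}
\end{equation}
Choose $\theta_0>0$ such that $|\chi(\theta)|\le e^{-\theta^2/4}$ for
$|\theta|\le\theta_0$. Since $\xi_1$ has a density,
$\sup_{|\theta|>\theta_0}|\chi(\theta)|<1$, so the range $|\theta|>\theta_0$
contributes an exponentially small amount to (\ref{fourier}). In the remaining
range substitute $\theta=\tau/\sqrt n$. For fixed $\tau$,
\[
e^{-i\theta(Q-\eta)}\chi(\theta)^{n-1}\to e^{-i\tau u_\infty-\tau^2/2},\qquad
n\big(\chi(\theta)e^{-i\theta\eta}-1\big)\to-\frac{\tau(\tau+iu_\infty)}2 .
\]
For $n\ge2$ the first expression is at most $e^{-\tau^2/8}$ in modulus. The second
is $O(\tau^2+|\tau|)$ uniformly in $n$, because
$|\chi(\theta)e^{-i\theta\eta}-1|\le\theta^2/2+|\theta\eta|$. By dominated
convergence,
\[
n^{3/2}B_n\to-\frac1{8\pi}\int_{-\infty}^{\infty}
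(\tau+iu_\infty)^2e^{-i\tau u_\infty-\tau^2/2}\,d\tau=-\frac{\phi(u_\infty)}4 .
\]
Hence $e_{n+1}-2e_n+e_{n-1}<0$ for all large $n$, which is the claim.
\end{proof}

To pass from excess costs to the core, write an allocation as
$\alpha_i=g\mu-\bar C-b_i$. It is in the core if and only if the \emph{charges}
$b_i$ satisfy
\begin{equation}
b(N)=e_n\quad\text{and}\quad b(M)\le e_{|M|}\ \text{ for all }M\subseteq N. \label{core}
\end{equation}

\begin{lemma}
\label{LemRadius}
Let $h$ be a concave function on $\{0,\dots,n\}$ with $h(0)=0$, $h(n)=e_n$ and
$h(k)\le e_k$ for all $k$. Then
\[
2\max_{k\le n}\Big(h(k)-\frac kn\,e_n\Big)\le\delta_n
\le2\max_{k\le n}\Big(e_k-\frac kn\,e_n\Big).
\]
\end{lemma}

\begin{proof}
The deviations from equal shares add up to zero, so
\begin{equation}
\sum_{i\in N}|\alpha_i-\beta_n|=2\max_{M\subseteq N}\Big(b(M)-\frac{|M|}{n}\,e_n\Big).
\label{l1}
\end{equation}
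With (\ref{core}) this gives the upper bound. The charges $b_i=h(i)-h(i-1)$ are
non-increasing, so $b(M)\le h(|M|)$, with equality for $M=\{1,\dots,k\}$. They
therefore satisfy (\ref{core}) and give the lower bound.
\end{proof}

These results combine into our main theorem.

\begin{theorem}
\label{TheoMain}
For regular demands, $\delta_n\to0$ if and only if $X_n$ does not converge to
$\mu$. More precisely, the following holds as $n\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cc|cc}
Cut & $X_n\to\mu$ & $\delta_n$, regular demands & $\delta_n$, normal demands\\
\hline\hline
$t<t^*$ & yes & $\sim\frac12p\sigma\phi(u_\infty)\sqrt n$
& $\sim\frac12p\sigma\phi(u_\infty)\sqrt n$\\
$t=t^*$ & yes & unbounded & $\sim t\sigma\phi(0)\log n$\\ \hline
$t>t^*$ & no & $\to0$ & $\Theta\big(\sqrt n\,e^{-ny_\infty^2/2}\big)$
\end{tabular}
\end{center}
If the demands are also normal and $t>t^*$, then for all large $n$ the core is the
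simplex $\{\alpha:\alpha(N)=\dot J_n,\ \alpha_i\le\dot J_n-\dot J_{n-1}
\text{ for all }i\}$.
\end{theorem}

\begin{proof}
The second column comes from Lemma \ref{LemExcess}.

\emph{Below the cut.} By Theorem \ref{TheoEventual} there is $k_0\ge1$ such that
$e_k$ is concave on $k\ge k_0$. Put $h(k)=ke_{k_0}/k_0$ for $k\le k_0$ and
$h(k)=e_k$ for $k\ge k_0$. Since $e_k/k$ is non-increasing, $h(k)\le e_k$ and
$e_{k_0+1}-e_{k_0}\le e_{k_0}/k_0$. So $h$ is concave, and Lemma \ref{LemRadius}
applies for $n\ge k_0$. We have $e_k\sim p\sigma\phi(u_\infty)\sqrt k$, and the
maximum of $\sqrt v-v$ on $[0,1]$ is $1/4$, attained at $v=1/4$. Hence both bounds
in the lemma are asymptotic to $\frac12p\sigma\phi(u_\infty)\sqrt n$.

\emph{At the cut.} Fix $B>0$. By Lemma \ref{LemExcess} there is $k_0\ge1$ with
$e_k>B$ for all $k\ge k_0$. The numbers $\theta_k=(e_k-B)/k$, $k\ge k_0$, are
positive and tend to zero. Thus there are infinitely many $n$ with
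$\theta_n=\min_{k_0\le k\le n}\theta_k$. For such an $n$ take
\[
h(k)=\min\{ke_{k_0}/k_0,\ B+\theta_nk\}.
\]
The first term is at most $e_k$ for $k\le k_0$, and the second is at most $e_k$
for $k_0\le k\le n$. Also $h(0)=0$, $h(n)=e_n$ and $h(k_0)\ge B$. Lemma
\ref{LemRadius} gives $\delta_n\ge2(B-k_0e_n/n)$. As $e_n/n\to0$ and $B$ is
arbitrary, $\delta_n$ is unbounded.

For normal demands, Lemma \ref{LemK} gives $\bar C=t\sigma\phi(y_\infty)$ and
$e_n=\sigma V(n,\sqrt n)$, whatever the value of $t$. At the cut, Lemma \ref{LemV}
then gives $e_n\sim\frac12t\sigma\phi(0)\log n$. By Theorem \ref{TheoConvex} we
may take $h(k)=e_k$, so $\delta_n=2\max_{k\le n}(e_k-ke_n/n)$. This is at most
$(2+o(1))e_n$, and the choice $k=\lfloor n/\log n\rfloor$ shows that
$\delta_n\sim2e_n$.

\emph{Above the cut.} Put $d_n=e_{n-1}-e_n$. The constraint (\ref{core}) for
$N\setminus\{i\}$ says that $b_i\ge-d_n$, and hence $b_i\ge-e_{n-1}$. Fix
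$k_0\le n$. If $|M|\ge k_0$, then $b(M)\le\sup_{k\ge k_0}e_k$. If $|M|<k_0$,
enlarging $M$ to size $k_0$ shows that $b(M)\le e_{k_0}+k_0e_{n-1}$. By
(\ref{l1}),
\[
\delta_n\le2\sup_{k\ge k_0}e_k+2k_0e_{n-1}.
\]
Letting $n\to\infty$ and then $k_0\to\infty$ gives $\delta_n\to0$, by Lemma
\ref{LemExcess}.

For normal demands put $e(z)=\sigma V(z,\sqrt z)$. By Lemma \ref{LemV},
\[
e'(z)=\sigma\Big(V_a+\frac{V_s}{2\sqrt z}\Big)
\sim-\frac{p\sigma\,\phi(y_\infty\sqrt z)}{2\sqrt z}.
\]
Integrating over $[n-1,n]$ and over $[n,\infty)$, we find that $d_n$ and $e_n$ are
both positive for large $n$ and of order $n^{-1/2}e^{-ny_\infty^2/2}$. The simplex
in the statement is $\{b:b(N)=e_n,\ b_i\ge-d_n\}$, and it contains the core.
Conversely, its points satisfy $b(M)\le e_n+(n-k)d_n$ when $|M|=k$. For
$z_*\le k<n$ this bound is at most $e_k$, because $e$ is convex on $[z_*,\infty)$
by the proof of Theorem \ref{TheoNonconvex}. For the finitely many $k$ with
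$1\le k<z_*$ it is at most $e_k$ once $n$ is large, because $e_k>0$ and
$e_n+nd_n\to0$. So the core equals the simplex. The radius is attained at a
vertex, which gives $\delta_n=2(1-1/n)(e_n+nd_n)$.
\end{proof}

\subsection{Interpretation of the Dichotomy}

Once demands are known, the coalition resembles the glove market of
\citet{Shapley1969}, with units of surplus on one side and units of shortage on
the other. It is well known that such a market has a large core when its sides are
balanced and a small one when they are not; see \citet{Kanoria2014} for random
assignment markets. In a transshipment game the balance is chosen by the
coalition, through its quantities, and near balance is optimal on the whole
interval $t\le t^*$.

Take an over-mean game above the cut. A large coalition is then nearly certain to
have stock left over, so the worth of a spare unit is known in advance to be
$\nu$. Indeed, $\bar C=\min_x\ell(x)$ is the mismatch cost of a lone newsvendor
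who can cover any shortage at the price $\nu+t$. A member brings almost the same
amount, $g\mu-\bar C$, to every large coalition, and there is almost nothing to
bargain over.

Below the cut, even a very large coalition may end up on either side. Its excess
cost grows like $\sqrt n$, and there are many stable ways to charge it. With
normal demands, Theorem \ref{TheoConvex} shows that any one member can be held to
its stand-alone profit, however large the coalition. Note that $\delta_n/n\to0$
in all cases, so the difference between the two regimes would be missed by a
statement about the average newsvendor.

\section{Shapley Values for Unequal Variances}

Finally, let the demands be independent and normal, with arbitrary means and
standard deviations. The cut is still $t^*=2\min(g,\tilde g)$. The Shapley value
is the natural replacement for the equal allocation, to which it reduces for
identical newsvendors.

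Its stability cannot be deduced from convexity. Take $g\ne\tilde g$ and three
newsvendors with standard deviations $1,v,v$. As $v\to0$,
\[
C_{\{1,2,3\}}-C_{\{1,2\}}-C_{\{1,3\}}+C_{\{1\}}=K_{aa}(1,1)\,v^2+O(v^3),
\]
and $K_{aa}(1,1)=-t\,y(1)\phi(y(1))\,y'(1)>0$ by Lemma \ref{LemK}. Thus the
convexity that holds for arbitrary variances at $t=0$ \citep{Ozen2011} fails, for
suitable variances, at every $t>0$. Nevertheless, the cut settles the matter in
large games. We choose the unit of product so that all $\sigma_i\ge1$.

\begin{theorem}
\label{TheoShapley}
Fix $r,c,\nu,t$ and numbers $\kappa>1$ and $\varepsilon>0$. There is $n_0$ such
that the following holds for any $n\ge n_0$ newsvendors with independent normal
demands and standard deviations in $[1,\kappa]$.
\begin{enumerate}
\item[(a)] If $t<t^*$, the Shapley value is in the core.
\item[(b)] If $t>t^*$ and $\sigma_j-\sigma_i\ge\varepsilon$ for some $i$ and $j$,
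it is not in the core.
\item[(c)] If $t=t^*$, $\sigma_j-\sigma_i\ge\varepsilon$ for some $i$ and $j$, and
at least $\varepsilon n$ newsvendors have standard deviation $\sigma_j$, it is not
in the core.
\end{enumerate}
\end{theorem}

\begin{proof}
Implied constants depend only on the fixed parameters. Put $e(M)=V(a_M,s_M)$ and
$e(\emptyset)=0$. The game $\dot J$ is an additive game minus $e$. So if $b$ is the
Shapley value of $e$, we must decide whether $b(M)\le e(M)$ for all $M$.

We add a member to a coalition $T$ of size $k\ge1$ along the path
\begin{equation}
v\mapsto\Big(a_T+v,\ \sqrt{s_T^2+v^2}\Big),\qquad0\le v\le\kappa. \label{path}
\end{equation}
On this path $L\ge1$ and $L=\Theta(\sqrt k)$, and the second coordinate has
derivative $O(k^{-1/2})$ and second derivative $\Theta(k^{-1/2})$.

(a) Write $e(M)=p\phi(u_\infty)s_M+U(M)$. Substituting
$G(Q/a)\ge\phi(0)-Q/(2a)$ in (\ref{K}) gives
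$K(a,s)\ge t\phi(0)a+p\phi(u_\infty)s$, so $U\ge0$. By Lemma \ref{LemV} and
(\ref{path}), a marginal contribution in the game $U$ to a coalition of size
$k\ge0$ is $O(1/(k+1))$. The number of predecessors of a player in a random
ordering is uniform on $\{0,\dots,n-1\}$. Hence every coordinate of the Shapley
value $b^U$ of $U$ is $O(n^{-1}\log n)$. For $|M|=k$ it follows that
\begin{equation}
b^U(M)-U(M)\le\min(k,n-k)\cdot O(n^{-1}\log n). \label{rem}
\end{equation}
For $k\le n/2$ this uses $U\ge0$. For $k>n/2$ write the left side as
$U(N)-U(M)-b^U(N\setminus M)$, and note that $U(N)-U(M)=O((n-k)/n)$.

Let $b^s$ be the Shapley value of the game $M\mapsto s_M$. The marginal
contribution of $i$ to $T$ in this game is $m_i(s_T^2)$, where
$m_i(v)=\sqrt{v+\sigma_i^2}-\sqrt v$. For $v>0$ with $v+\sigma_i^2\le\kappa^2n$,
\[
m_i'(v)\le-\tfrac14\sigma_i^2(v+\sigma_i^2)^{-3/2}\le-\frac1{4\kappa^3n^{3/2}}.
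\]
Let $P_i$ be the set of predecessors of $i$ in a random ordering. Then
$s_M=\sum_{i\in M}m_i(s_{P_i\cap M}^2)$, and so
\[
s_M-b^s(M)=\sum_{i\in M}\E\big[m_i(s_{P_i\cap M}^2)-m_i(s_{P_i}^2)\big]
\ge\sum_{i\in M}\frac{\E|P_i\setminus M|}{4\kappa^3n^{3/2}}
=\frac{k(n-k)}{8\kappa^3n^{3/2}} .
\]
Together with (\ref{rem}), this gives
\[
e(M)-b(M)\ge\min(k,n-k)\Big(\frac{p\phi(u_\infty)}{16\kappa^3\sqrt n}
-O\Big(\frac{\log n}{n}\Big)\Big),
\]
which is non-negative for large $n$.

(b), (c) Let $\Delta_l(T)=e(T\cup\{l\})-e(T)$. Put $w_k=e^{-\theta k}$ in case
(b), with a sufficiently small constant $\theta>0$, and $w_k=\log(k+2)/(k+1)$ in
case (c). Lemma \ref{LemV}, with (\ref{path}) and $V=aV_a+sV_s$, gives
\begin{equation}
\Delta_l(T)=O(w_{|T|}),\qquad e(N)=O(nw_n). \label{marg}
\end{equation}
Suppose that $b(M)\le e(M)$ for all $M$. Then
$b_l\ge\Delta_l(N\setminus\{l\})\ge-O(w_n)$ for every $l$. If $m$ newsvendors have
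standard deviation $\sigma_j$, each of them is charged $b_j$, so
$mb_j\le e(N)+O(nw_n)=O(nw_n)$. Therefore
\begin{equation}
\frac{b_j}{\sigma_j}-\frac{b_i}{\sigma_i}\le
\begin{cases}O(ne^{-\theta n})&\text{in case (b)},\\
O(n^{-1}\log n)&\text{in case (c)}.\end{cases} \label{upper}
\end{equation}

We now bound the same difference from below. Let $\E_k$ denote the average over
the subsets $T$ of $N\setminus\{i,j\}$ of size $k$, and let
$\Delta_{ij}(T)=\Delta_i(T\cup\{j\})-\Delta_i(T)$, which is symmetric in $i$ and
$j$. Grouping the terms for $T$ and $T\cup\{j\}$ in the Shapley formula gives
\begin{equation}
b_i=\frac1{n-1}\sum_{k=0}^{n-2}\E_k\Big[\Delta_i(T)+\frac{k+1}n\,\Delta_{ij}(T)\Big],
\label{pair}
\end{equation}
and likewise for $b_j$. By (\ref{marg}), $\Delta_{ij}(T)=O(w_k)$.

For $k\ge1$ let $\zeta(v)$ be the value of $V$ along the path (\ref{path}). Since
$V$ is convex, $\zeta''$ is at least $V_s$ times the second derivative of the
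second coordinate. Thus $\zeta''=\Omega(V_s/\sqrt k)$. As
$\Delta_l(T)/\sigma_l=\int_0^1\zeta'(\tau\sigma_l)\,d\tau$, we obtain
\[
\frac{\Delta_j(T)}{\sigma_j}-\frac{\Delta_i(T)}{\sigma_i}
\ge\frac\varepsilon2\min_{[0,\kappa]}\zeta''>0 .
\]
For $k=0$ the left side is zero, by homogeneity. In case (b) the right side is
$\Omega(1)$ for $k=1$. In case (c) it is $\Omega(w_k)$ for every $k\ge1$, by Lemma
\ref{LemV}. Substituting in (\ref{pair}),
\[
(n-1)\Big(\frac{b_j}{\sigma_j}-\frac{b_i}{\sigma_i}\Big)\ge
\begin{cases}\Omega(1)-O(n^{-1})&\text{in case (b)},\\
\Omega(\log^2n)-O(\log n)&\text{in case (c)}.\end{cases}
\]
For large $n$ this contradicts (\ref{upper}).
\end{proof}

In particular, take any finite group of newsvendors with independent normal
demands whose variances are not all equal, and form a game from many independent
copies of it. The Shapley value is eventually in the core if
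$t/2<\min(g,\tilde g)$, and eventually outside the core otherwise.

\end{document}
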